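\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vw}{\mathbf w}
\newcommand{\vv}{\mathbf v}\newcommand{\vu}{\mathbf u}\newcommand{\vs}{\mathbf s}
\newcommand{\va}{\mathbf a}\newcommand{\vg}{\mathbf g}\newcommand{\vm}{\mathbf m}
\newcommand{\veps}{\bm\epsilon}
\newcommand{\mA}{\mathbf A}\newcommand{\mC}{\mathbf C}\newcommand{\mE}{\mathbf E}
\newcommand{\mG}{\mathbf G}\newcommand{\mH}{\mathbf H}\newcommand{\mI}{\mathbf I}
\newcommand{\mJ}{\mathbf J}\newcommand{\mM}{\mathbf M}\newcommand{\mN}{\mathbf N}
\newcommand{\mO}{\mathbf O}\newcommand{\mR}{\mathbf R}\newcommand{\mU}{\mathbf U}
\newcommand{\mV}{\mathbf V}\newcommand{\mW}{\mathbf W}\newcommand{\mX}{\mathbf X}
\newcommand{\mY}{\mathbf Y}\newcommand{\mZ}{\mathbf Z}
\newcommand{\trp}{^{\top}}\newcommand{\RR}{\mathbb R}\newcommand{\EE}{\mathbb E}
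\newcommand{\Nrm}{\mathcal N}\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\col}{\operatorname{col}}\newcommand{\ii}{\mathrm i}

\title{The recording time needed to tell a low-rank recurrent neural network from a latent variable model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Latent variable models and low-rank recurrent neural networks (RNNs) generate very similar activity, but they treat the private noise of a neuron differently. An RNN feeds this noise back into its dynamics, and a latent model does not. How much data does it take to see the difference? We consider $T$ time steps from $k$ out of $n$ neurons, with $k\to\infty$. The network has fixed rank $r$, unknown output weights of size $n^{-1/2}$, and tuning curves that span a space of fixed dimension. We show that the critical duration is
\[
T_*=\max\{\,n^2/k^2,\ (n^2/k)^{2/3}\,\}.
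\]
Well below it, the network cannot be told from a model with $2r$ latent variables. Well above it, all latent models can be rejected at once, whatever their dimension and dynamics. For ergodic rate networks, linear or nonlinear, with Gaussian noise of known variance, we find the exact limiting minimax power. We attain it with a test that knows neither the tuning curves nor the dynamics. For linear networks, the number of latents needed jumps from $r$ to $2r$ at an earlier duration $n/\sqrt k$. The duration $T_*$ is also critical for Poisson spiking networks with bounded rates, finitely many cell classes, a shared Gaussian input and $k=o(n)$.
\end{abstract}

\section{Introduction}

Low-dimensional activity in a neural population has two standard explanations. The neurons may be noisy readouts of a few latent variables that evolve on their own. Or they may generate these variables themselves, through low-rank recurrent connections \cite{MO18}. Both kinds of model are fitted to the same recordings, and the choice between them is a form of the old problem of separating connectivity from common input \cite{KP07,Pernice18}.

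Valente, Ostojic and Pillow \cite{VOP} compared the two classes in the linear Gaussian case. They converted an RNN of rank $r$ into a latent linear dynamical system (LDS) with between $r$ and $2r$ dimensions, and showed that an LDS observed through many neurons is close to an RNN. Both conversions produce noise that is correlated across neurons. Pals et al.\ \cite{Pals24} write nonlinear low-rank RNNs as state-space models by confining the recurrent noise to the latent subspace. In the latent models most often used in practice, however, neurons are independent given the latent state. Real neurons also have private variability, which they transmit to their targets, and only a small part of a circuit is ever recorded.

Partial observation is known to mislead fitted networks \cite{Qian24}, and perturbations have been proposed as a way of separating intrinsic from latent dynamics \cite{CB25}. For passive data, the closest result is due to Petrillo \cite{Petrillo26}. He tests the whole class of doubly stochastic Poisson models against a single self-exciting process, with finite-sample level and pointwise consistency, but without matching upper and lower bounds on the duration. To our knowledge, the amount of data needed to tell a network from the latent model class has not been determined.

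We determine it here for networks of fixed rank $r$, with tuning curves in a space of fixed dimension $D$, whose own noise sustains shared fluctuations of order one. When $k$ of $n$ neurons are recorded for $T$ steps, the answer depends on the single number
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{k\,T^{3/2}}{n\,(n+T)} .
\end{equation}
For ergodic rate networks with Gaussian noise of known variance, the best power achievable at level $\alpha$ without knowing the output weights converges to
\begin{equation}\label{eq:power}
\beta_\alpha(\Lambda)=\Phi\big(\sqrt{r/2}\;\Lambda-z_\alpha\big),
\end{equation}
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$. No test does better, even if it is shown the latent trajectory and only has to reject models with $2r$ latents. An explicit test that knows only $r$ and $D$ does this well, and is valid against every latent model. Latent dimensions beyond $2r$ therefore give no further advantage in imitating the network. We also show that linear networks need all $2r$ dimensions as soon as $T\gg n/\sqrt k$. Finally, we prove that $\Lambda\asymp1$ remains the boundary for a class of sparsely sampled Poisson networks with bounded rates, where no noise level has to be supplied.

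\section{Modeling frameworks}

All limits are taken as $n\to\infty$ with $k\to\infty$ and $k\le n$. We write $a\ll b$ for $a/b\to0$, $\|\cdot\|$ for the operator norm and $\Pi$ for orthogonal projectors. A level $\alpha\in(0,1)$ is fixed.

\subsection{Latent models with private noise}

A \emph{Gaussian latent model} for $k$ neurons is any process of the form
\begin{equation}\label{eq:latent}
\vy_t=\bm\mu_t+\vv_t,\qquad \vv_t\sim\Nrm(\bm0,\mI_k)\ \text{i.i.d.},
\end{equation}
where $(\bm\mu_t)$ is an arbitrary process independent of $(\vv_t)$. This includes linear, switching and nonlinear state-space models of any dimension. The variance of each neuron's private noise is taken as known and scaled to one. Some such constraint is necessary, since with zero noise every process would qualify.

In a \emph{Poisson latent model}, the counts $y_{t,i}$ are independent Poisson variables given an arbitrary random array of rates in $[0,\lambda_{\max}]$.

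\subsection{Low-rank RNN with private noise}

A \emph{rate network} of $n$ neurons obeys
\begin{equation}
\vy_{t+1}=\phi(\mJ\vy_t+\mathbf b)+\veps_{t+1},\qquad \veps_t\sim\Nrm(\bm0,\mI_n)\ \text{i.i.d.},
\end{equation}
where $\phi$ acts on each coordinate and $\mJ=\mM\mN\trp$ has rank $r$. We choose the factorization with $\mN\trp\mN=\mI_r$ and call the rows of $\mN$ the output weights. The variable $\vx_t=\mN\trp\vy_{t-1}$ satisfies
\begin{equation}\label{eq:chain}
\vx_{t+1}=F(\vx_t)+\vw_t,\qquad F(\vx)=\mN\trp\phi(\mM\vx+\mathbf b),\qquad \vw_t=\mN\trp\veps_t\sim\Nrm(\bm0,\mI_r).
\end{equation}
From now on $\vy_t$ and $\veps_t$ denote the $k$ recorded coordinates, $\mU$ denotes the corresponding rows of $\mN$, and $f=k/n$. We make three assumptions.
\begin{itemize}
\item[(R1)] $F$ does not depend on $n$, and the chain (\ref{eq:chain}) is stationary and ergodic.
\item[(R2)] $\vy_t=\mC\psi(\vx_t)+\veps_t$, where $\psi:\RR^r\to\RR^D$ is fixed, continuous and injective. The vector $\psi(\vx_t)$ has an exponential moment and an invertible second moment matrix $\Gamma$. All $D$ singular values of $\mC$ are of order $\sqrt k$.
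\item[(R3)] $\mU\trp\mU=f(\mI_r+o(1))$, and the projection $\mU_C$ of $\mU$ on $\col(\mC)$ satisfies $\|\mU_C\|^2=O(1/n)$.
\end{itemize}
Assumption (R3) describes a random sample of neurons with output weights of size $n^{-1/2}$ (Appendix A). Stable linear networks fit this framework with $\psi(\vx)=\vx$. So do networks of $D$ populations with linearly independent sigmoidal tuning curves whose input weights span $\RR^r$. There, any $F$ in the span of the tuning curves can be realized. The output weights consist of a part of size $1/n$ that sets $F$, and a part of size $n^{-1/2}$ that sums to zero in each population.

\subsection{Comparing the two models}\label{sec:compare}

The pair $(\vw_t,\veps_t)$ is jointly Gaussian, so in the network
\begin{equation}\label{eq:cond}
\veps_t\mid\vw_t\ \sim\ \Nrm(\mU\vw_t,\ \mI-\mU\mU\trp).
\end{equation}
A latent model can reproduce the conditional mean. We define the \emph{twin} of the network by the chain (\ref{eq:chain}) together with
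\begin{equation}\label{eq:twin}
\vy_t=\mC\psi(\vx_t)+\mU\vw_t+\vv_t ,
\end{equation}
where $\vv_t$ is independent unit noise. Its latent state $(\vx_t,\vw_t)$ is Markov and has dimension $2r$. For a linear network the twin is an LDS whose loadings are the recorded rows of $\mM$ and $\mN$, as in \cite{VOP}, but its observation noise is private.

What the twin misses is the reduced variance in (\ref{eq:cond}). In a network, the future reveals part of the present noise. A suitable population mode can then be predicted with an error below the private noise floor, which no latent model allows.

The size of this effect explains (\ref{eq:Lambda}). The variance is reduced by $f$ along $\col(\mU)$. These directions have to be learned from the correlation between $\veps_t$ and $\vw_t$, and $T$ steps give an estimate with squared cosine $q$. The reduction that can be seen is therefore $\gamma$, where
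\begin{equation}
q=\frac{T}{n+T},\qquad \gamma=fq,\qquad \Lambda=\gamma\sqrt T .
\end{equation}
Since a variance is measured with precision $T^{-1/2}$, $\Lambda$ is the signal-to-noise ratio. It tends to $0$ or $\infty$ exactly when $T/T_*$ does, where
\begin{equation}
T_*=\max\{n^2/k^2,\ (n^2/k)^{2/3}\}.
\end{equation}
For $k\ll\sqrt n$ the difficulty lies in measuring the reduction. For $k\gg\sqrt n$ it lies in finding the directions, and even a complete recording needs of order $n^{2/3}$ steps.

\section{Telling rate networks from latent models}

\subsection{Limits on all tests}

Let $\mO$ be an orthogonal matrix of $\RR^k$ that fixes $\col(\mC)$ pointwise. Replacing $\mU$ by $\mO\mU$ gives another network with the same tuning curves, the same dynamics $F$ and the same unrecorded neurons. We express ignorance of the output weights by drawing $\mO$ uniformly. The \emph{averaged network} and the \emph{averaged twin} are the resulting laws.

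\begin{theorem}\label{th:lower}
Assume (R1)--(R3) and $\Lambda\to\Lambda_0<\infty$. A test that rejects the averaged twin with probability at most $\alpha$ rejects the averaged network with probability at most $\beta_\alpha(\Lambda_0)+o(1)$. This holds even if the test is given $F$, $\psi$, $\mC$ and the latent trajectory. In particular, the two laws are $o(1)$ apart in total variation when $T\ll T_*$.
\end{theorem}

The proof, in Appendix B, uses the second-moment method familiar from spiked models \cite{OMH13,PWBM18}. Here both hypotheses contain a detectable signal that partly reveals $\mU$. We therefore apply the method to the posterior of $\mU$ given that signal.

\subsection{An optimal test}\label{sec:test}

The following procedure uses only the recording and the numbers $r$, $D$ and $\alpha$.
\begin{enumerate}
\item Let $T_0=\lceil T^{3/4}\rceil$. Let $\mV$ contain the $D$ leading eigenvectors of $\sum_{t\le T_0}\vy_t\vy_t\trp$, and complete it to an orthogonal matrix $[\mV,\mV_\perp]$. For $t>T_0$ define the scores $\vs_t=\mV\trp\vy_t/\sqrt k$. Let $\mE$ be the matrix with the $T_1=T-T_0-1$ rows $\vy_t\trp\mV_\perp$, $T_0<t<T$.
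\item Regard time series as vectors of $\RR^{T_1}$. Let $\mathcal S$ be the span of the coordinates of $\vs_t$. Let $\mathcal Z$ be the span of the monomials in $(\vs_t,\vs_{t+1})$ of degree at most $p$. Here $p\ge1$ is the largest degree that gives at most $\log T$ monomials, or $p=1$ if there is none. Let $\mZ$ be an orthonormal basis of the orthogonal complement of $\mathcal S$ in $\mathcal Z$.
\item Let $\hat\mA$ contain the $r$ leading left singular vectors of $\mE\trp\mZ$. Reject if
\[
\mathrm{RSS}=\|(\mI-\Pi_{\mathcal Z})\mE\hat\mA\|_F^2
\]
is below the $\alpha$-quantile of $\chi^2_\nu$, where $\nu=r(T_1-\dim\mathcal Z)$.
\end{enumerate}
If the dimensions are too small for these steps, the test does not reject. In words, it finds the residual modes best predicted by the next population state, and checks whether the prediction beats the noise floor.

\begin{theorem}\label{th:upper}
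For all $k$ and $T$, the test rejects every Gaussian latent model with probability at most $\alpha$. Under (R1)--(R3), if $\Lambda\to\Lambda_0\in(0,\infty]$, its power against the network converges to $\beta_\alpha(\Lambda_0)$, where $\beta_\alpha(\infty)=1$.
\end{theorem}

To see the first claim, assume (\ref{eq:latent}) and condition on $(\bm\mu_t)$, on the first $T_0$ observations and on all the scores. Then $\mathcal Z$ and $\mZ$ are fixed, and $\mE$ is a fixed matrix plus standard Gaussian noise. The matrices $\Pi_{\mathcal Z}\mE$ and $(\mI-\Pi_{\mathcal Z})\mE$ are independent, and $\hat\mA$ depends only on the first. Hence RSS is conditionally noncentral $\chi^2_\nu$, which is stochastically larger than $\chi^2_\nu$. The power is computed in Appendix C.

The assumptions are unchanged by $\mU\mapsto\mO\mU$. Theorems \ref{th:lower} and \ref{th:upper} thus identify (\ref{eq:power}) as the limiting minimax power over these output weights, for every admissible choice of dynamics and tuning. As an illustration, take $r=2$, $n=10^5$ and $\alpha=0.05$. The limiting formula reaches 80\% power at $T\approx6.4\times10^6$, $1.6\times10^5$ and $2.1\times10^4$ for $k=10^2$, $10^3$ and $10^4$.

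\subsection{The number of latent dimensions in the linear case}

Before all latent models fail, the low-dimensional ones do.

\begin{theorem}\label{th:dim}
Assume (R1)--(R3) for a linear network, so that $\psi(\vx)=\vx$ and $F(\vx)=\mA\vx$.
\begin{itemize}
\item[(a)] If $T\ll n/\sqrt k$, the averaged network is $o(1)$ in total variation from the $r$-dimensional LDS $\vx_{t+1}=\mA\vx_t+\vw_t$, $\vy_t=\mC\vx_t+\vv_t$.
\item[(b)] If $T\gg n/\sqrt k$, there is a test with power tending to one that has level $\alpha$ against all Gaussian latent models whose means $\bm\mu_t$ lie in a subspace of dimension less than $2r$.
\end{itemize}
\end{theorem}

The proof is in Appendix D. Since $T_*\ge(n/\sqrt k)^{4/3}$, there are three distinct regimes. An LDS with private noise can imitate the network with $r$ latents when $T\ll n/\sqrt k$. It needs exactly $2r$ when $n/\sqrt k\ll T\ll T_*$, and no number is enough when $T\gg T_*$.

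\section{Telling spiking networks from latent models}\label{sec:spike}

A \emph{spiking network} emits counts that are independent given the past, with
\begin{equation}
y_{t,i}\sim\Poi\big(\phi(\vm_i\cdot\vx_t+b_i)\big),\qquad \vx_{t+1}=\sum_{i=1}^n\mathbf n_i\,y_{t,i}+\bm\eta_t .
\end{equation}
Here $\vx_t\in\RR^r$, and $\bm\eta_t\sim\Nrm(\bm0,\tau^2\mI_r)$ is an independent shared input with fixed $\tau>0$. We assume the following, with fixed positive constants $c$ and $C$.
\begin{itemize}
\item[(S1)] $c\le\phi\le\lambda_{\max}/2$, $0<\phi'\le C$ and $|\phi''|\le C$. There are $D$ populations, and all neurons of population $a$ have the tuning curve $\psi_a(\vx)=\phi(\vm_a\cdot\vx+b_a)$. The pairs $(\vm_a,b_a)$ are fixed and distinct, and the $\vm_a$ span $\RR^r$.
\item[(S2)] Each population is a union of classes of at least $cn$ neurons that share the same output weight. We have $|\mathbf n_i|\le C/\sqrt n$ and $\sum_i|\mathbf n_i|^2\ge c$. The sum of the $\mathbf n_i$ over each population has norm at most $C$.
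\item[(S3)] The recorded neurons are a uniformly random sample of size $k=o(n)$.
\end{itemize}
Put $F(\vx)=\EE[\vx_{t+1}\mid\vx_t=\vx]$ and $\vw_t=\vx_{t+1}-F(\vx_t)$. The twin now has the same latent chain $(\vx_t,\vw_t)$. Given that chain, its neurons are independent and Poisson with rates $\min\{\bar\lambda_{t,i},\lambda_{\max}\}$, where
\[
\bar\lambda_{t,i}=\EE[y_{t,i}\mid\vx_t,\vw_t].
\]
It is a Poisson latent model with $2r$ latents, and it is sampled in the same way as the network.

\begin{theorem}\label{th:spike}
Assume (S1)--(S3).
\begin{itemize}
\item[(a)] If $T\ll T_*$, the recordings of the network and of its twin are $o(1)$ apart in total variation.
\item[(b)] There is a test, depending only on $D$, $\lambda_{\max}$ and $\alpha$, that has level $\alpha$ against all Poisson latent models and has power tending to one when $T\gg T_*$.
\end{itemize}
\end{theorem}

Part (a) concerns one fixed network, which the experimenter may know completely. Only the identity of the recorded cells is unknown. The proof, in Appendix E, writes the network exactly as a mixture of Poisson laws with \emph{complex} rates, in the spirit of the Poisson representation of \cite{GC77}. The twin is what remains when these rates are replaced by their average.

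The test in (b) rests on an inequality. For fixed coefficients $g_j$, with $j$ ranging over neurons and times, every Poisson latent model satisfies
\begin{equation}\label{eq:bell}
\EE\Big[\Big(\sum_jg_jy_j\Big)^2-\sum_jg_j^2y_j\Big]=\EE\Big(\sum_jg_j\lambda_j\Big)^2\ge0 ,
\end{equation}
where the $\lambda_j$ are the rates. Inequalities of this kind identify nonclassical light \cite{Mandel79} and are used in \cite{Petrillo26}. Appendix F shows how to learn coefficients, on two consecutive time steps, for which the network violates (\ref{eq:bell}) detectably.

\section{Discussion}

For the networks studied here, equivalence with latent models is a property of the recording. A network and its $2r$-dimensional twin are interchangeable for $T\ll T_*$, so a good latent fit to such data does not show that the neurons are passive readouts. For $T\gg T_*$, passive observation is enough to show that they are not. Neurons are also worth more than time steps in sparse recordings. Doubling $k$ divides $T_*$ by four while $k\ll\sqrt n$, but only by $2^{2/3}$ beyond that point.

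The size of the output weights matters. Suppose that a rate network also receives isotropic Gaussian input, so that its neurons supply only a fixed fraction $\rho$ of the covariance of $\vw_t$. The proofs use only (\ref{eq:chain}), (\ref{eq:cond}) and (R1)--(R3), so they apply with $n/\rho$ in place of $n$. If the weights have the mean-field size $1/n$ and the input supplies the rest, the divergence between network and twin is $O(\|\mU\|^4)=O(k^2/n^4)$ per step. Feedback is then invisible for $T\ll n^4/k^2$.

Several questions remain open. We have kept $r$ and $D$ fixed, and for spiking networks we have found the critical duration but not the power curve. The tests also rely on the stated form of single-neuron noise. Refractoriness, for example, can violate (\ref{eq:bell}) without any recurrence. Extending the threshold to latent models with single-neuron history terms would be the most useful next step for applications.

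\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Preliminaries}

Constants $c$ and $C$ may change from line to line and do not depend on $n$, $k$ or $T$. Put $\kappa=Tf$. Then $q=\kappa/(k+\kappa)$, $\gamma=f^2T/(k+\kappa)$, and
\begin{equation}\label{eq:ineq}
\Lambda\le\min\{\kappa/\sqrt T,\ \kappa^2/(k\sqrt T),\ T^{3/2}/k\}.
\end{equation}
If $\Lambda$ is bounded below, it follows that
\begin{equation}\label{eq:scales}
T\to\infty,\qquad \kappa\ge c\sqrt T,\qquad \kappa^2\ge ck\sqrt T,\qquad kq^2\ge\tfrac14\min\{k,\kappa^2/k\}\to\infty .
\end{equation}

We use four standard facts.
\begin{itemize}
\item[(F1)] An $r\times r$ standard Wishart matrix with $\ell\to\infty$ degrees of freedom, centered and divided by $\sqrt\ell$, converges in total variation to a nondegenerate Gaussian on symmetric matrices (local central limit theorem). Adding an independent symmetric shift of size $o_P(\sqrt\ell)$ thus changes its law by $o(1)$.
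\item[(F2)] Let $\xi$ be the cosine of the smallest principal angle between two independent uniform $r$-dimensional subspaces of $\RR^\ell$. Then $1-\xi^2$ is at least Wilks' determinant, which is distributed as a product of independent $\mathrm{Beta}(\frac{\ell-r-j+1}2,\frac r2)$ variables, $j=1,\dots,r$ \cite{Muirhead}. Hence $\xi=O_P(\ell^{-1/2})$, and $\EE(1-\xi^2)^{-s}\to1$ for $0\le s=o(\ell)$.
\item[(F3)] Polynomials are dense in $L^2$ of a measure on $\RR^d$ that has an exponential moment.
\item[(F4)] In an urn with $n$ balls of boundedly many colors, the color sequences of $k$ draws with and without replacement are $O(k/n)$ apart in total variation \cite{DF80}.
\end{itemize}

To justify (R3), suppose that the loadings $\mC_{\rm all}$ of all $n$ neurons have bounded rows, that $\mN$ has rows of size $O(n^{-1/2})$, and that $\mN\trp\mC_{\rm all}=O(1)$. For a uniform sample, $\mU\trp\mU$ has mean $f\mI$ and entries of variance $O(f^2/k)$. The entries of $\mC\trp\mU$ have mean and variance $O(f)$. With (R2) this gives $\|\mU_C\|^2=O_P(f/k)=O_P(1/n)$.

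\section{Proof of the lower bound for rate networks}

We prove Theorem \ref{th:lower}. Lengthening a recording can only increase the best power, and $\beta_\alpha$ is continuous. We may therefore assume $0<\Lambda_0<\infty$, so that (\ref{eq:scales}) holds and $\gamma\to0$. In this appendix $\mU$ denotes the randomly rotated matrix, and the subscripts $C$ and $\perp$ denote components in $\col(\mC)$ and in its complement. Put $\ell=k-D-r$.

Give the test $\vx_1$, the $T\times r$ matrix $\mW$ with rows $\vw_t\trp$, and all the vectors $\vy_t-\mC\psi(\vx_t)$. These determine the recording and the latent trajectory. The pair $(\vx_1,\mW)$ has the same law in both models and is independent of $\mU$. Let $\mR=(\mW\trp\mW)^{1/2}=\sqrt T(\mI+o_P(1))$. Apply an orthogonal change of basis in time whose first $r$ vectors are the columns of $\mW\mR^{-1}$. By (\ref{eq:cond}) and (\ref{eq:twin}), the vectors $\vy_t-\mC\psi(\vx_t)$ become a $k\times r$ matrix
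\[
\mX=\mU\mR+\text{noise}
\]
and a matrix $\mE'$ of $T-r$ further noise vectors, written as rows. Given $(\mW,\mU)$, all $T$ noise vectors are independent and centered. Their covariance is $\mI-\mU\mU\trp$ in the network and $\mI$ in the twin.

\paragraph{Step 1: the laws of $(\mW,\mX)$ are $o(1)$ apart.}
If $f\to0$ this holds for each $\mU$, because only $r$ noise vectors are involved and $\|\mU\|\to0$. By passing to subsequences, it remains to treat $f\ge c$. Then $T=O(n^{2/3})$, so $\kappa=o(k)$.

Both laws are invariant under rotations of $\mX_\perp$, so it suffices to compare the laws of $(\mW,\mX_C,\mX_\perp\trp\mX_\perp)$. In both models the noise orthogonal to $\col(\mC)+\col(\mU)$ is standard and independent of the rest. Therefore
\begin{equation}\label{eq:gram}
\mX_\perp\trp\mX_\perp=\mR\,\mU_\perp\trp\mU_\perp\mR+O_P(1+\sqrt\kappa)+\mathcal W ,
\end{equation}
where $\mathcal W$ is Wishart with $\ell$ degrees of freedom and independent of $\mW$, $\mX_C$ and the other terms. The first term depends only on $\mW$ and is the same in both models. The second can be dropped by (F1). Finally, the noise covariances of $\mX_C$ differ by $\mU_C\mU_C\trp\to0$, in a space of fixed dimension. This proves the claim.

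\paragraph{Step 2: the posterior of $\mU$.}
We work under the averaged network, for any $f$. By (\ref{eq:gram}), $\mX_\perp\trp\mX_\perp=(k+\kappa)(\mI+o_P(1))$. Also
\[
\mU\trp\mX_\perp=\mU_\perp\trp\mU_\perp\mR+O_P(\sqrt f)=f\sqrt T(\mI+o_P(1)).
\]
So $\hat\mA=\mX_\perp(\mX_\perp\trp\mX_\perp)^{-1/2}$ satisfies
\begin{equation}\label{eq:overlap}
\|\mU\trp\hat\mA-\sqrt\gamma\,\mI\|\le\varepsilon_n\sqrt\gamma
\end{equation}
with probability $1-o(1)$, for some deterministic $\varepsilon_n\to0$. Condition the posterior of $\mU$ given $(\mW,\mX)$ on (\ref{eq:overlap}). This changes the joint law by $o(1)$. The estimates below are uniform in $(\mW,\mX)$.

The conditioned posterior is invariant under rotations that fix $\col(\mC)+\col(\hat\mA)$ pointwise. Write $\mU=\mU_0+\mU_1$, where $\mU_0$ is the projection on this space. Let $\mU'$ be an independent draw and put $\mY=\mU\trp\mU'$. Since $n\gamma=kq\to\infty$, (R3) and (\ref{eq:overlap}) give
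\[
\mU_0\trp\mU_0'=\gamma(\mI+o(1)),\qquad \delta:=\|\mU_0\|\|\mU_0'\|\le2\gamma .
\]
By invariance, the columns of $\mU_1$ and $\mU_1'$ lie in independent uniform $r$-dimensional subspaces of an $\ell$-dimensional space. With $\xi$ as in (F2), $\|\mU_1\trp\mU_1'\|\le2f\xi$. Since $kq^2\to\infty$, we obtain
\begin{equation}\label{eq:Y}
\mY=\gamma(\mI+o_P(1)),\qquad Tf^2=\Lambda^2/q^2=o(k).
\end{equation}

We also need a bound valid for all $\xi$. We have $\|\mY\|\le\delta+2f\xi$. Because $\|\mU\|,\|\mU'\|\le1$, Cauchy--Schwarz also gives, for unit vectors $\va$ and $\va'$,
\[
\va\trp\mY\va'\le|\mU_0\va||\mU_0'\va'|+\xi|\mU_1\va||\mU_1'\va'|\le(1-\xi)\delta+\xi .
\]
Thus $1-\|\mY\|\ge(1-\xi)(1-\delta)$. Use the first bound when $2f\xi\le\frac12$. Otherwise $f,\xi>\frac14$, and we use the second. In both cases
\begin{equation}\label{eq:logY}
-\log(1-\|\mY\|^2)\le C\gamma^2-Cf^2\log(1-\xi^2).
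\end{equation}

\paragraph{Step 3: the law of $\mE'$.}
Suppose first that $\|\mU\|<1$. Let $L_{\mU}$ be the density of $T-r$ independent $\Nrm(\bm0,\mI-\mU\mU\trp)$ vectors relative to standard ones. A Gaussian integral gives their inner product under the standard law:
\[
\langle L_{\mU},L_{\mU'}\rangle=\det(\mI-\mY\mY\trp)^{-(T-r)/2}.
\]
By (\ref{eq:Y}) this converges in probability to $e^{r\Lambda_0^2/2}$. By (\ref{eq:logY}) its square is at most $e^{C\Lambda^2}(1-\xi^2)^{-CTf^2}$, which has bounded expectation by (F2) and (\ref{eq:Y}). Hence its expectation also converges to $e^{r\Lambda_0^2/2}$.

Put $\mU_*=\sqrt\gamma\hat\mA$. Then $\mU\trp\mU_*=\gamma(\mI+o(1))$ uniformly, and $\mU_*\trp\mU_*=\gamma\mI$. So $\langle L_{\mU},L_{\mU_*}\rangle$ and $\langle L_{\mU_*},L_{\mU_*}\rangle$ have the same limit. Expanding the square, with $\EE_{\mU}$ the posterior average, we find
\[
\|\EE_{\mU}L_{\mU}-L_{\mU_*}\|_{L^2}^2\to0 .
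\]
The two corresponding laws of $\mE'$ are therefore $o(1)$ apart. If $\|\mU\|=1$, apply this step to $\vartheta\mU$ with $\vartheta<1$. The estimates are uniform as $\vartheta\uparrow1$, and total variation is lower semicontinuous under weak convergence, so the conclusion is the same.

\paragraph{Step 4: conclusion.}
Up to $o(1)$ in total variation, $(\mW,\mX)$ has the same law under both hypotheses. Given $(\mW,\mX)$, the rows of $\mE'$ are independent Gaussians with covariance $\mI$ for the twin and $\mI-\gamma\hat\mA\hat\mA\trp$ for the network. The Neyman--Pearson test rejects for small $\|\mE'\hat\mA\|_F^2$. This statistic is $\chi^2_{r(T-r)}$ under the first law and $(1-\gamma)\chi^2_{r(T-r)}$ under the second. The standardized shift is $\gamma\sqrt{r(T-r)/2}\to\sqrt{r/2}\,\Lambda_0$, so the power tends to $\beta_\alpha(\Lambda_0)$.

When $\Lambda_0=0$ the bound is $\alpha+o(1)$ for every $\alpha$, which gives the statement on total variation. \qed

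\section{Power of the test for rate networks}

We complete the proof of Theorem \ref{th:upper}. The relations (\ref{eq:scales}) hold. Write $\psi_t=\psi(\vx_t)$, and let $\Psi$ and $\mW$ have rows $\psi_t\trp$ and $\vw_t\trp$ for $T_0<t<T$.

\paragraph{Step 1: the tuning subspace.}
Each $\veps_t$ is standard Gaussian and independent of $\vx_t$ and of the past. Computing second moments in Frobenius norm gives
\[
T_0^{-1}\sum_{t\le T_0}\vy_t\vy_t\trp=\mI+\mC\hat\Gamma\mC\trp+O_P(k/\sqrt{T_0}),
\]
where $\hat\Gamma\to\Gamma$ by ergodicity. The nonzero eigenvalues of $\mC\hat\Gamma\mC\trp$ are of order $k$. By the Davis--Kahan theorem, $\|\mV\mV\trp-\Pi_{\col(\mC)}\|=O_P(T_0^{-1/2})$. Consequently $\mathbf B=\mV_\perp\trp\mC$ and $\mU_V=\mV\trp\mU$ satisfy
\[
\|\mathbf B\|^2=O_P(k/T_0),\qquad \|\mU_V\|=o_P(\sqrt f).
\]
Moreover $\vs_t=\mathbf L\psi_t+\mV\trp\veps_t/\sqrt k$, where $\mathbf L=\mV\trp\mC/\sqrt k$ and its inverse are $O_P(1)$. It follows that $\|(\mI-\Pi_{\mathcal S})\Psi\|_F^2=O_P(T/k)$. The leaked signal $\mH=(\mI-\Pi_{\mathcal S})\Psi\mathbf B\trp$ thus satisfies
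\begin{equation}\label{eq:H}
\|\mH\|_F^2=O_P(T/T_0)=O_P(T^{1/4})=o_P(\kappa).
\end{equation}

\paragraph{Step 2: conditioning.}
Let $\mathcal G$ be generated by the history of the network up to time $T_0$ and by $(\vw_t,\mV\trp\veps_t)_{t>T_0}$. It determines the latent trajectory, the scores and $\mZ$. Put
\[
\bar\vw_t=(\mI-\mU_V\trp\mU_V)^{-1/2}(\vw_t-\mU_V\trp\mV\trp\veps_t),\qquad
\bar\mU=\mV_\perp\trp\mU(\mI-\mU_V\trp\mU_V)^{-1/2}.
\]
Given the first $T_0$ steps, $\bar\vw_t$ is standard and independent of $\mV\trp\veps_t$, and its covariance with $\mV_\perp\trp\veps_t$ is $\bar\mU$. Gaussian conditioning gives
\begin{equation}\label{eq:decomp}
\mE=\Psi\mathbf B\trp+\bar\mW\bar\mU\trp+\mG ,
\end{equation}
where, given $\mathcal G$, the rows of $\mG$ are independent $\Nrm(\bm0,\mI-\bar\mU\bar\mU\trp)$. By Step 1, $\bar\mU\trp\bar\mU=f(\mI+o_P(1))$ and $\|\bar\mW-\mW\|_F=o_P(\sqrt T)$.

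\paragraph{Step 3: the regressors capture $\vw_t$.}
Since $\psi$ is continuous and injective, $\vw_t$ is a square-integrable Borel function of $(\psi_t,\psi_{t+1})$. By (F3), it is approximated in $L^2$ to any given accuracy by a fixed polynomial $P$. Replacing $\psi_t$ by $\mathbf L^{-1}\vs_t$ in $P$ changes its empirical root mean square by $O_P(k^{-1/2})$, since all moments are finite. The resulting time series belongs to $\mathcal Z$ for large $T$, because $p\to\infty$. The ergodic theorem then gives
\begin{equation}\label{eq:capture}
\|(\mI-\Pi_{\mathcal Z})\bar\mW\|_F^2=o_P(T).
\end{equation}
Also $\|\Pi_{\mathcal S}\bar\mW\|_F^2=o_P(T)$, because $\EE\,\psi_t\vw_t\trp=0$ and $\Gamma$ is invertible. So $\Theta=\mZ\trp\bar\mW/\sqrt T$ satisfies $\Theta\trp\Theta=\mI_r+o_P(1)$.

\paragraph{Step 4: the selected modes.}
The matrix $\mZ$ has $d\le\log T$ columns, and
\[
\mX:=\mE\trp\mZ=\sqrt T\,\bar\mU\Theta\trp+\mH\trp\mZ+\mG\trp\mZ .
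\]
Given $\mathcal G$, the last term has independent $\Nrm(\bm0,\mI-\bar\mU\bar\mU\trp)$ columns. Its Gram matrix is $k\mI+O_P(d\sqrt k)$, and its cross product with the first two terms is $O_P(\sqrt{d\kappa})$. Both errors are $o_P(\kappa)$ by (\ref{eq:scales}). Together with (\ref{eq:H}), this gives, in operator norm,
\[
\mX\trp\mX=k\mI+\kappa(\Theta\Theta\trp+o_P(1)),\qquad \bar\mU\trp\mX=f\sqrt T(\Theta\trp+o_P(1)).
\]
The $r$ leading right singular vectors of $\mX$ therefore span $\col(\Theta)$ up to $o_P(1)$, and their squared singular values are $(k+\kappa)(1+o_P(1))$. Hence
\[
\hat\mA\trp\bar\mU\bar\mU\trp\hat\mA=\frac{f^2T}{k+\kappa}(\mI+o_P(1))=\gamma(\mI+o_P(1)).
\]

\paragraph{Step 5: the statistic.}
Condition on $\mathcal G$ and $\Pi_{\mathcal Z}\mG$, which fixes $\hat\mA$. In an orthonormal basis of $\mathcal Z^\perp$, the matrix $(\mI-\Pi_{\mathcal Z})\mE\hat\mA$ has independent Gaussian rows with covariance $\mI-\gamma(\mI+o_P(1))$. By (\ref{eq:H}) and (\ref{eq:capture}), its mean has squared Frobenius norm
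\[
\Delta=O_P(T^{1/4})+o_P(\gamma T)=o_P(\Lambda\sqrt T).
\]
So RSS has conditional mean $\nu-(1+o_P(1))\,r\Lambda\sqrt T$ and conditional variance at most $2\nu+4\Delta$. Here $\nu\sim rT$, and the rejection threshold is $\nu-(z_\alpha+o(1))\sqrt{2\nu}$.

If $\Lambda_0=\infty$, Chebyshev's inequality shows that the power tends to one. If $\Lambda_0<\infty$, then $\gamma\to0$ and the mean matrix contributes $o_P(\sqrt T)$. The central limit theorem then shows that $(\mathrm{RSS}-\nu)/\sqrt{2\nu}$ converges to $\Nrm(-\sqrt{r/2}\,\Lambda_0,1)$. \qed

\section{The dimension threshold for linear networks}

We prove Theorem \ref{th:dim}. Note that $T\sqrt k/n=\kappa/\sqrt k$.

\emph{(a)} By lengthening the recording we may assume $T\to\infty$ with $\kappa=o(\sqrt k)$. Then $\Lambda\to0$ by (\ref{eq:ineq}), so Theorem \ref{th:lower} lets us replace the averaged network by the averaged twin. The stated LDS is the twin with $\mU=0$. In the notation of Appendix B, the two models differ only through $\mX$. The mean of $\mX_C$ is $\mU_C\mR=O_P(\sqrt{T/n})=o_P(1)$. The terms other than $\mathcal W$ in (\ref{eq:gram}) are $O_P(1+\kappa)=o_P(\sqrt k)$. Rotation invariance and (F1) give the claim.

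\emph{(b)} Split $\RR^k$ uniformly at random into orthogonal subspaces $\mathcal A$ and $\mathcal B$, with $k_B=\dim\mathcal B=\lfloor k/2\rfloor$. Compute scores from the $\mathcal A$-component of the data, as in step 1 of Section \ref{sec:test}. Let $\mZ$ be an orthonormal basis of the span of the $2r$ time series $(\vs_t,\vs_{t+1})$. Let $\mX=\mY_{\mathcal B}\trp\mZ$, where the rows of $\mY_{\mathcal B}$ are the $\mathcal B$-components of the $\vy_t$. Reject if $\sigma_{\min}(\mX)^2$ exceeds the $(1-\alpha)$-quantile of $\chi^2_{k_B}$.

Under the null hypothesis, condition on the split, on $(\bm\mu_t)$ and on the $\mathcal A$-component. Then $\mX$ is a fixed matrix of rank less than $2r$ plus standard noise. For a unit vector $\va$ in the kernel of that matrix, $\sigma_{\min}(\mX)^2\le|\mX\va|^2\sim\chi^2_{k_B}$. The level is therefore at most $\alpha$.

Under the network, the Gram matrix of $[\mC/\sqrt k,\mU/\sqrt f]$ has eigenvalues bounded above and below, and its off-diagonal block tends to zero. The projection on either subspace halves this Gram matrix, up to $o_P(1)$. Steps 1 and 2 of Appendix C thus give
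\[
\mY_{\mathcal B}=\Psi\mC_{\mathcal B}\trp+\bar\mW\bar\mU\trp+\mG,\qquad \bar\mU=\mU_{\mathcal B}(\mI+o_P(1)),
\]
with $\mG$ as in (\ref{eq:decomp}) and $\sigma_{\min}([\mC_{\mathcal B},\bar\mU])^2\ge cf$ with probability tending to one. Since $\vw_t=\vx_{t+1}-\mA\vx_t$, the span of $\mZ$ contains the columns of $[\Psi,\bar\mW]$ up to $o_P(\sqrt T)$. Their Gram matrix divided by $T$ tends to $\operatorname{diag}(\Gamma,\mI)$. The conditional mean $\mX_0=[\mC_{\mathcal B},\bar\mU][\Psi,\bar\mW]\trp\mZ$ therefore has $\sigma_{\min}(\mX_0)^2\ge c\kappa$ with probability tending to one. Uniformly over unit vectors $\va$,
\[
|\mX\va|^2\ge|\mX_0\va|^2-O_P(1)|\mX_0\va|+k_B-O_P(\sqrt k).
\]
The threshold is $k_B+O(\sqrt k)$ and $\kappa\gg\sqrt k$, so the power tends to one. \qed

\section{Proof of the lower bound for spiking networks}

We prove Theorem \ref{th:spike}(a). We have $\Lambda\to0$ and $T\le n^2$. Also $Tk/n^2\to0$, since this quantity is at most $f$ when $T\le n$ and at most $4\Lambda^2$ when $T>n$.

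By (F4) we may draw the classes of the recorded neurons independently. Reveal their populations. Their output weights $\vu_1,\dots,\vu_k$, collected in $\mU$, are then independent, with $|\vu_i|\le C/\sqrt n$ and $|\EE\vu_i|\le C/n$.

Reveal also the latent trajectory, whose law is the same in both models and does not depend on $\mU$. By (S1) and (S2), each moment of $\vw_t$ is bounded uniformly in $n$. Outside an event of probability $C/K+o(1)$, we therefore have
\[
\max_t|\vw_t|\le n^{1/4},\qquad \sum_t|\vw_t|^2\le KT .
\]
It suffices to prove convergence uniformly over such trajectories, for fixed $K$. Given the trajectory and $\mU$, the vectors $\vy_t$ are independent in both models.

\paragraph{Step 1: complex rates.}
Fix $t$ and drop it from the notation. Let $\lambda_j$ be the rate of neuron $j$ at $\vx$. Given $\vx$, the innovation has cumulant generating function
\[
\mathcal K(\bm\theta)=\tfrac12\tau^2|\bm\theta|^2+\sum_{j=1}^n\lambda_j\big(e^{\bm\theta\cdot\mathbf n_j}-1-\bm\theta\cdot\mathbf n_j\big).
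\]
By strong convexity there is a unique $\bm\theta$ for which $\nabla\mathcal K(\bm\theta)$ equals the revealed value $\vw$, and $|\bm\theta|\le|\vw|/\tau^2$. Exponential tilting by $\bm\theta$ does not change conditional laws given the innovation. Under the tilt, the counts are independent and Poisson with bounded rates $\lambda_je^{\bm\theta\cdot\mathbf n_j}$, and the innovation has mean $\vw$.

Let $\chi$ be the characteristic function of the centered innovation under the tilt. This variable is $\Nrm(\bm0,\tau^2\mI)$ plus an independent centered term of bounded variance. So $|\chi(\bm\omega)|\le e^{-\tau^2|\bm\omega|^2/2}$, and by Jensen's inequality its density at zero, $(2\pi)^{-r}\int\chi$, is at least $c$. The complex measure $\mathfrak m=\chi\,d\bm\omega/\int\chi$ thus has total mass one and satisfies
\begin{equation}\label{eq:mu}
|\mathfrak m|(d\bm\omega)\le Ce^{-\tau^2|\bm\omega|^2/2}d\bm\omega .
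\end{equation}
Neither $\bm\theta$ nor $\mathfrak m$ depends on which neurons are recorded.

Define $\Poi(y;z)=e^{-z}z^y/y!$ for complex $z$. For real $s$, the product $\Poi(y;\lambda)e^{\ii sy}$ equals $\Poi(y;\lambda e^{\ii s})$ times the characteristic function of $\Poi(\lambda)$ at $s$. Fourier inversion therefore gives the exact formula
\begin{equation}\label{eq:complex}
P(\vy\mid\vx,\vw,\mU)=\int\prod_{i=1}^k\Poi\big(y_i;\lambda_ie^{(\bm\theta+\ii\bm\omega)\cdot\vu_i}\big)\,\mathfrak m(d\bm\omega).
\end{equation}
In particular $\bar\lambda_i=\int\lambda_ie^{(\bm\theta+\ii\bm\omega)\cdot\vu_i}d\mathfrak m$, and
\begin{equation}\label{eq:barlambda}
|\bar\lambda_i-\lambda_i|\le C(1+|\vw|)/\sqrt n=o(1).
\end{equation}
For large $n$ we have $\lambda_i/2\le\bar\lambda_i\le\lambda_{\max}$, so the twin has rates $\bar\lambda_i$.

Put $\delta_i(\bm\omega)=\lambda_ie^{(\bm\theta+\ii\bm\omega)\cdot\vu_i}-\bar\lambda_i$ and $\bar{\bm\omega}=\int\bm\omega\,d\mathfrak m$, which is bounded. Then $\int\delta_i\,d\mathfrak m=0$. By Taylor expansion and (\ref{eq:mu}),
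\begin{equation}\label{eq:delta}
|\delta_i|\le\frac{C(1+|\bm\omega|)}{\sqrt n},\qquad
\big|\delta_i-\ii\lambda_i(\bm\omega-\bar{\bm\omega})\cdot\vu_i\big|\le\frac{C(1+|\bm\omega|)^2(1+|\vw|)}{n}.
\end{equation}

\paragraph{Step 2: splitting the spikes.}
Poisson laws convolve by adding their rates, even when these are complex. Define
\[
A^{\mU}=\bigotimes_i\Poi(\bar\lambda_i-\tfrac12\lambda_i),\qquad
R=\bigotimes_i\Poi(\tfrac12\lambda_i),\qquad
S^{\mU}=\int\bigotimes_i\Poi(\tfrac12\lambda_i+\delta_i)\,d\mathfrak m .
\]
The conditional law of $\vy$ is $A^{\mU}*S^{\mU}$ in the network and $A^{\mU}*R$ in the twin. Here $A^{\mU}$ and $R$ are probability measures, and $R$ does not depend on $\mU$. By conjugate symmetry in $\bm\omega$, $S^{\mU}$ is a real signed measure of mass one. Let $L^{\mU}=dS^{\mU}/dR$. The identity
\[
\sum_y\frac{\Poi(y;a+\delta)\Poi(y;a+\delta')}{\Poi(y;a)}=e^{\delta\delta'/a}
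\]
gives, for two weight matrices $\mU$ and $\mU'$,
\[
\langle L^{\mU},L^{\mU'}\rangle_{L^2(R)}=\iint e^{G}\,d\mathfrak m\,d\mathfrak m,\qquad
G=\sum_i\frac{2\,\delta_i(\bm\omega)\,\delta_i'(\bm\omega')}{\lambda_i}.
\]
The interchanges are justified because the integrand of $S^{\mU}$ has a density of $L^2(R)$ norm at most $e^{Cf(1+|\bm\omega|)^2}$. This is integrable by (\ref{eq:mu}), as $f\to0$.

Put $\mY=\sum_i\lambda_i\vu_i\vu_i'^{\top}$. By (\ref{eq:delta}),
\[
|G|\le Cf(1+|\bm\omega|)(1+|\bm\omega'|),\qquad
|G|\le C(1+|\bm\omega|)^2(1+|\bm\omega'|)^2\Big(\|\mY\|+\frac{(1+|\vw|)f}{\sqrt n}\Big).
\]
Since $\iint G\,d\mathfrak m\,d\mathfrak m=0$ and $|e^G-1-G|\le|G|^2e^{|G|}$, we conclude that
\begin{equation}\label{eq:onestep}
|\langle L^{\mU},L^{\mU'}\rangle-1|\le C\|\mY\|^2+C(1+|\vw|^2)f^2/n .
\end{equation}

\paragraph{Step 3: revealing the first part.}
Restore the time index, and let $\vy'$ be drawn from $\bigotimes_tA_t^{\mU}$. Addition of the two parts contracts the $L^1$ norm, also for signed measures. The $L^1$ distance $\mathcal D$ between the two recordings is therefore at most
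\[
\EE_{\vy'}\Big\|\EE_{\mU\mid\vy'}\bigotimes_tS_t^{\mU}-\bigotimes_tR_t\Big\|_1 .
\]
Let $\mU$ and $\mU'$ be independent draws from the posterior given $\vy'$. By Cauchy--Schwarz, (\ref{eq:onestep}) and Jensen's inequality over $t$,
\begin{equation}\label{eq:D}
1+\mathcal D^2\le\EE\prod_t\langle L_t^{\mU},L_t^{\mU'}\rangle\le e^{CTf^2/n}\,\max_t\,\EE\,e^{CT\|\mY_t\|^2}.
\end{equation}

The pairs $(\vu_i,\vu_i')$ are independent across $i$, and $\EE\,\vu_i\vu_i'^{\top}=\EE\,\hat\vu_i\hat\vu_i\trp$, where $\hat\vu_i$ is the posterior mean. The mutual information between $\vu_i$ and $(y'_{t,i})_t$ is at most the mean divergence of these counts from $\bigotimes_t\Poi(\lambda_{t,i}/2)$. By (\ref{eq:barlambda}) this is at most
\[
\EE\sum_t\frac{2(\bar\lambda_{t,i}-\lambda_{t,i})^2}{\lambda_{t,i}}\le\frac{CT}{n}.
\]
Pinsker's inequality and the bounds on $\vu_i$ and $\EE\vu_i$ give
\[
\EE|\hat\vu_i|^2\le\frac Cn\min\{1,T/n\}\le\frac{Cq}{n}.
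\]
Thus $\|\EE\mY_t\|\le C\gamma$. Each entry of $\mY_t$ is a sum of $k$ independent terms bounded by $C/n$. By Hoeffding's inequality it is sub-Gaussian around its mean, with variance parameter $Ck/n^2$. Since $Tk/n^2\to0$ and $f^2/n\le k/n^2$, (\ref{eq:D}) yields
\[
1+\mathcal D^2\le\exp\{C\Lambda^2+CTk/n^2\}\to1. \tag*{\qed}
\]

\section{A test for spiking networks}

We prove Theorem \ref{th:spike}(b). Divide the recording into three blocks of $\lfloor T/3\rfloor$ steps. All pairs $(t,t+1)$ below lie within a block.
\begin{enumerate}
\item Link neurons $i$ and $j$ if the average of $(y_{t,i}-y_{t,j})^2-y_{t,i}-y_{t,j}$ over the first block is at most $T^{-1/4}$. If the resulting graph does not have $D$ components, do not reject. Otherwise let $k_a$ be the size of component $a$ and $h_{t,a}$ its mean count. Let $\Pi^\perp$ subtract the mean within each component.
\item For each $a$, let $\hat\vg_a$ be the average of $h_{t+1,a}\Pi^\perp\vy_t$ over the second block. Put $\hat\va=\hat\vg_a/|\hat\vg_a|$, or $\hat\va=0$ if $\hat\vg_a=0$.
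\item With $\varrho=T^{-1/4}$, sum
\[
B_{t,a}=(\hat\va\cdot\vy_t-\varrho h_{t+1,a})^2-\sum_i\hat a_i^2y_{t,i}-\varrho^2h_{t+1,a}/k_a
\]
over every second step of the third block. Reject if the sum is below $-K\sqrt T$ for some $a$. The constant $K$ is chosen so that $2\lambda_{\max}/K+8\lambda_{\max}^2/K^2\le\alpha/D$.
\end{enumerate}

\paragraph{Level.}
Under a Poisson latent model, condition on the rates and on the first two blocks, and fix $a$. The terms $B_{t,a}$ involve disjoint counts, so they are independent. Each has the form inside the expectation in (\ref{eq:bell}). Its mean is $\mu_t^2$ and its variance is $4\mu_t^2v_t+2v_t^2$, where
\[
\mu_t=\sum_jg_j\lambda_j,\qquad v_t=\sum_jg_j^2\lambda_j\le v:=2\lambda_{\max}.
\]
With $\Delta=\sum_t\mu_t^2$, Chebyshev's inequality bounds the probability of rejection for this $a$ by
\[
\frac{4v\Delta+2Tv^2}{(\Delta+K\sqrt T)^2}\le\frac{v}{K}+\frac{2v^2}{K^2}\le\frac\alpha D .
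\]

\paragraph{Mixing.}
Now consider the network, with $\Lambda\to\infty$. The function $F$ is bounded, and $\vw_t$ is a fixed Gaussian plus an independent term of bounded variance. By Jensen's inequality, the transition density of $\vx_t$ is at least $ce^{-C|\cdot|^2}$, uniformly in $n$ and in the starting point. By Doeblin's theorem the chain mixes at a uniform geometric rate.

Let $\zeta$ be a function of $(\vx_t,\vy_t,\vy_{t+1})$ with $\sup_{\vx}\EE[\zeta^2\mid\vx_t=\vx]\le\sigma^2$. Summing covariances shows that, from any initial state,
\begin{equation}\label{eq:mix}
\big\|\text{average of }\zeta-\text{stationary mean of }\zeta\big\|_{L^2}\le C\sigma/\sqrt T ,
\end{equation}
for averages over a block or over every second step of a block. Moreover $\sum_ia_i(y_{t,i}-\lambda_{t,i})$ has bounded conditional moments of each order, uniformly over unit vectors $\va$. So (\ref{eq:mix}) applies, with $\sigma=O(1)$, to the scalar quantities below.

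\paragraph{First block.}
The statistic for $(i,j)$ is the average of $(\lambda_{t,i}-\lambda_{t,j})^2$ plus an average of martingale differences. By Burkholder's inequality with exponent 16, the latter exceeds $T^{-1/4}$ in absolute value with probability $O(T^{-4})$. There are at most $k^2\le T^3$ pairs, by (\ref{eq:ineq}). The former is zero within a population. Between populations it is at least $c$ with probability tending to one, by (\ref{eq:mix}) and the lower bound on the density. The components are thus the true populations with probability tending to one, and we may analyze the test run with those.

\paragraph{Second block.}
Write $\bm\lambda_t$ for the recorded rates. Since $\Pi^\perp\bm\lambda_t=0$, the stationary mean of $h_{t+1,a}\Pi^\perp\vy_t$ is
\[
\vg_a=\Pi^\perp\,\EE[(\vy_t-\bm\lambda_t)\psi_a(\vx_{t+1})].
\]
A Poisson variable satisfies $\EE[(y-\lambda)g(y)]=\lambda\,\EE[g(y+1)-g(y)]$. For a neuron $i$ in population $a'$ with output weight $\vu_i$, this gives
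\[
\EE[(y_{t,i}-\lambda_{t,i})\psi_a(\vx_{t+1})]=c_{a'a}\,\vm_a\cdot\vu_i+O(1/n),
\]
where $c_{a'a}=\EE[\psi_{a'}(\vx_t)\phi'(\vm_a\cdot\vx_{t+1}+b_a)]\in[c,C]$.

By (S2) and (S3), with probability tending to one, $\sum_i|\vu_i|^2\asymp f$ and the sample mean of the $\vu_i$ in each population is $o(n^{-1/2})$. Since the $\vm_a$ span $\RR^r$, some $a$ has $|\vg_a|^2\asymp f$. Fix this $a$. By (\ref{eq:mix}) and $\kappa\to\infty$,
\[
|\hat\vg_a-\vg_a|^2=O_P(k/T),\qquad \vg_a\cdot(\hat\vg_a-\vg_a)=O_P(\sqrt{f/T})=o_P(f).
\]
Since $f^2/(f+k/T)=\gamma$, it follows that $\hat\va\cdot\vg_a$ is positive with probability tending to one, and that $\sqrt\gamma/(\hat\va\cdot\vg_a)=O_P(1)$.

\paragraph{Third block.}
Condition on the first two blocks. Because $\hat\va\cdot\bm\lambda_t=0$, the terms $(\hat\va\cdot\vy_t)^2$ and $\sum_i\hat a_i^2y_{t,i}$ have equal means. The stationary mean of $B_{t,a}$ is therefore
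\[
-2\varrho\,\hat\va\cdot\vg_a+\varrho^2\,\EE\,\psi_a(\vx_t)^2 .
\]
We have $\varrho\sqrt\gamma=\sqrt{\Lambda/T}$ and $\varrho^2=T^{-1/2}$, so $\sqrt T$ times this mean tends to $-\infty$ in probability. By (\ref{eq:mix}), the empirical average differs from the mean by $O_P(T^{-1/2})$. Hence $T^{-1/2}\sum_tB_{t,a}\to-\infty$ in probability, and the power tends to one. \qed

\end{document}
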